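\documentclass[12pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\V}{\mathbb V}
\newcommand{\Ko}{\mathbf K}
\newcommand{\Do}{\mathbf D}
\newcommand{\So}{\mathcal S}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\wmin}{\underline w}
\newcommand{\edot}{\,\cdot\,}
\newcommand{\xiad}{\xi_{\al,\delta}}
\newcommand{\regg}[1]{\lVert#1\rVert_{1,\mathbf w}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for\\ deep synthesis regularization}
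\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep synthesis regularization combines a non-linear decoder with a weighted
$\ell^1$-penalty. Obmann, Schwab and Haltmeier proved that it converges in
norm as the noise and the decoder error vanish. Their proof rests on three
separate properties of the penalty: coercivity, weak lower semi-continuity,
and a Radon--Riesz lemma taken from earlier work. In this paper we replace all
three by one observation. On a sublevel set, the penalty remains a series of
non-negative terms when a small multiple of the squared $\ell^2$-norm is
subtracted. One application of Fatou's lemma to this series yields both the
norm convergence and the minimality of the limit. The proof is self-contained
and needs no additional hypothesis. The same step gives existence and
stability, and it covers weighted $\ell^q$-penalties for all $0<q\le 2$.
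\end{abstract}

\section{Introduction}\label{sec:intro}

In tomography and many other imaging tasks, an unknown $u\in\U$ is accessible
only through measurements
\begin{equation}\label{eq:ip}
 v_\delta=\Ko u+z_\delta ,\qquad \norm{z_\delta}\le\delta ,
\end{equation}
with a bounded linear map $\Ko$ from a Hilbert space $\U$ to a Hilbert space
$\V$. A basic demand on any reconstruction method is that its output
approaches a solution of the exact equation as $\delta\to0$.

\subsection{Regularization}

Variational methods minimize the squared residual plus a multiple of a
penalty. Their convergence proofs share a common beginning
\cite{EHN,SGGHL}, also when the operator is only known approximately
\cite{PRS}: one compares the minimizers with an exact solution and extracts a
weakly convergent subsequence. If the penalty is a squared Hilbert norm, then
norm convergence follows by expanding a square. Other penalties require an
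additional argument.

\subsection{Sparse methods}

For a countable index set $\La$ and positive weights $w_\la$, sparsity of
$\xi\in\ell^2(\La)$ is promoted by the penalty
\[
 \regg{\xi}\coloneqq\sum_{\la\in\La}w_\la\abs{\xi_\la}\in[0,\infty].
\]
The established analysis verifies three properties of this functional, one
after the other. It is coercive, it is weakly lower semi-continuous, and it
has the Radon--Riesz (or Kadec--Klee) property, meaning that weak convergence
together with convergence of the penalties implies norm convergence. The last
property is proved in \cite[Lemma~4.3]{DDD} and \cite[Lemma~2 and
Remark~3]{GHS}. Its weak$^*$ version plays the same role when one works in
$\ell^1$, see \cite{GH}. Non-convex penalties are treated in \cite{Gra}.
Alternatively, a non-linear change of variables makes the penalty quadratic,
see \cite{HHR} and the references there. One then has to prove that this
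transformation is continuous, both weakly and in norm.

\subsection{Deep synthesis regularization}

Obmann, Schwab and Haltmeier \cite{OSH} represent the unknown in
\eqref{eq:ip} by means of possibly non-linear decoders
$\Do_\al\colon\ell^2(\La)\to\U$ and minimize
\begin{equation}\label{eq:S}
 \So_{\al,v_\delta}(\xi)\coloneqq
 \norm{\Ko\Do_\al(\xi)-v_\delta}^2+\al\regg{\xi}.
\end{equation}
Their main result \cite[Theorem~2.4]{OSH} is that the minimizers converge in
$\ell^2(\La)$, along subsequences, to solutions of least penalty. The proof
uses the three properties above and quotes the third from \cite{GHS}.

We give a shorter proof, based on the identity
\begin{equation}\label{eq:split}
 \regg{\xi}-c\norm{\xi}^2
 =\sum_{\la\in\La}\bigl(w_\la\abs{\xi_\la}-c\abs{\xi_\la}^2\bigr).
\end{equation}
Along a sequence with bounded penalties, all terms on the right are
non-negative once $c>0$ is small. Fatou's lemma then disposes of the series,
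and what is left is the expansion of a square, as in quadratic regularization.
This is Lemma~\ref{lem:split}, the only auxiliary statement that the
convergence theorem needs. There is no separate lower semi-continuity argument
for the penalty, no proof that the penalties converge, and no detour through
convergence in $\ell^1$. The comparison with an exact solution and the
extraction of a weak limit remain the standard ones.

The closest earlier idea is due to Ding and Han \cite[proof of
Lemma~3.4]{DH} and Li and Ding \cite[Lemma~2.9]{LD}, who split off a multiple
of the Hilbert norm, or of its square, from a non-convex penalty. In
\cite{LD} this yields the Radon--Riesz property of
$\norm{\edot}_1^2-\eta\norm{\edot}_2^2$ for $\eta<1$. The remainder there
couples the coordinates, and its lower semi-continuity is established by a
separate argument \cite[Lemma~2.7 and Remark~2.8]{LD}. The unweighted
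difference \eqref{eq:split} is mentioned in \cite[Section~1.1]{LD} and
rejected as a penalty because it can be negative. For us this causes no harm,
since $c$ occurs only in the proof and is chosen after the sequence. The
resulting inequality resembles a one-sided form of the Brezis--Lieb lemma
\cite{BL}, which we do not use.

\subsection{Outline}

Section~\ref{sec:conv} contains the analysis. The complete proof of the main
result consists of Lemma~\ref{lem:split} and the proof of
Theorem~\ref{thm:conv}. The other statements of that section recover the
remaining theorems of \cite{OSH} and are not needed for it.
Section~\ref{sec:summary} gives a brief summary.

\section{Convergence analysis}\label{sec:conv}

Let $\Do,\Do_\al\colon\ell^2(\La)\to\U$, $\al>0$, be given maps. The exact
problem for the coefficients is
\begin{equation}\label{eq:exact}
 \Ko\Do(\xi)=v .
\end{equation}
Norms without subscript are Hilbert norms, convergence means norm convergence,
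and $\rightharpoonup$ denotes weak convergence. We use only textbook facts. In
a Hilbert space, bounded sequences have weakly convergent subsequences,
bounded linear maps preserve weak convergence, and $x_k\rightharpoonup x$
implies $\norm{x}\le\liminf_k\norm{x_k}$. Fatou's lemma for series states that
$\sum_\la\liminf_k a_{k,\la}\le\liminf_k\sum_\la a_{k,\la}$ if all
$a_{k,\la}\ge0$.

\subsection{Well-posedness}

Our standing hypotheses are those of \cite{OSH}, with the same labels.

\begin{assumption}[Setting]\label{ass:main}\hfill
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item The signal space $\U$ and the data space $\V$ are Hilbert spaces.
\item The forward map $\Ko\colon\U\to\V$ is a bounded linear operator.
\item The index set $\La$ is finite or countably infinite.
\item\label{R4} For each $\al>0$, $\xi_k\rightharpoonup\xi$ implies
 $\Do_\al(\xi_k)\rightharpoonup\Do_\al(\xi)$.
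\item The weights have a positive infimum
 $\wmin\coloneqq\inf_{\la}w_\la$.
\end{enumerate}
\end{assumption}

\begin{lemma}[Splitting off a square]\label{lem:split}
Let $0<M<\infty$, put $c\coloneqq\wmin^2/M$, and let $\xi_k\in\ell^2(\La)$
satisfy $\regg{\xi_k}\le M$ for all $k$. Then $\norm{\xi_k}\le M/\wmin$, and
if $\xi_k\rightharpoonup\hat\xi$, then
\begin{equation}\label{eq:key}
 \regg{\hat\xi}+c\limsup_{k\to\infty}\norm{\xi_k-\hat\xi}^2
 \le\limsup_{k\to\infty}\regg{\xi_k}.
\end{equation}
\end{lemma}

\begin{proof}
From $\wmin\abs{\xi_{k,\la}}\le M$ we get
$c\abs{\xi_{k,\la}}^2\le w_\la\abs{\xi_{k,\la}}$. So for $\xi=\xi_k$ the
series \eqref{eq:split} has non-negative terms. In particular
$c\norm{\xi_k}^2\le M$, which is the first claim. Weakly convergent sequences
converge in each coordinate, so Fatou's lemma gives
\[
 \regg{\hat\xi}-c\norm{\hat\xi}^2
 \le\liminf_{k}\bigl(\regg{\xi_k}-c\norm{\xi_k}^2\bigr)
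 \le\limsup_k\regg{\xi_k}-c\limsup_k\norm{\xi_k}^2 .
\]
This is \eqref{eq:key}, because expanding the square shows
$\norm{\xi_k-\hat\xi}^2=\norm{\xi_k}^2-\norm{\hat\xi}^2+o(1)$.
\end{proof}

Since \eqref{eq:S} is finite at $\xi=0$, its infimum is finite and every
minimizer has finite penalty. As a first use of the lemma we obtain
\cite[Theorem~2.3]{OSH}, which is deduced there from \cite[Propositions~5
and~6]{GHS}.

\begin{theorem}[Well-posedness]\label{thm:well}
Under Assumption~\ref{ass:main}, fix $\al>0$ and $v_\delta\in\V$.
\begin{enumerate}[label=(\alph*)]
\item Existence: The infimum of $\So_{\al,v_\delta}$ is attained.
\item Stability: If $v_k\to v_\delta$ and $\xi_k$ minimizes $\So_{\al,v_k}$,
 then $(\xi_k)_k$ has a cluster point, and each of its cluster points
 minimizes $\So_{\al,v_\delta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\So\coloneqq\So_{\al,v_\delta}$ and take any sequence with
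$\So(\xi_k)\to\inf\So$. Its penalties are eventually bounded, so by
Lemma~\ref{lem:split} we may pass to a subsequence with
$\xi_k\rightharpoonup\hat\xi$ for which \eqref{eq:key} holds. By \ref{R4},
$\norm{\Ko\Do_\al(\hat\xi)-v_\delta}^2\le
\liminf_k\norm{\Ko\Do_\al(\xi_k)-v_\delta}^2$. Adding $\al$ times
\eqref{eq:key} gives
\[
 \So(\hat\xi)+\al c\limsup_k\norm{\xi_k-\hat\xi}^2\le\inf\So .
\]
Thus every minimizing sequence has a subsequence that converges to a
minimizer, which proves (a). For (b), the triangle inequality in $\V\times\R$
shows that $\So^{1/2}$ and $\So_{\al,v_k}^{1/2}$ differ by at most
$\norm{v_k-v_\delta}$ at all points of finite penalty. Hence
$\So(\xi_k)^{1/2}\le(\inf\So)^{1/2}+2\norm{v_k-v_\delta}$, and every
subsequence of $(\xi_k)_k$ is a minimizing sequence for $\So$.
\end{proof}

\subsection{Convergence}

A $\regg{\edot}$-minimizing solution is a solution of \eqref{eq:exact} whose
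penalty is finite and least among all solutions. As in \cite{OSH}, the
decoders are from now on required to approximate $\Do$ uniformly on balls:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,start=6]
\item\label{R6} For each $r>0$, the error
$\Delta_r(\al)\coloneqq\sup_{\norm{\xi}\le r}\norm{\Do_\al(\xi)-\Do(\xi)}$
tends to $0$ as $\al\to0$.
\end{enumerate}
The next statement is \cite[Theorem~2.4]{OSH}. We spell out two conventions
used in the proof given there: $\xi^\dag$ has finite penalty, and it lies in
the ball of radius $\rho$.

\begin{theorem}[Convergence]\label{thm:conv}
Under Assumption~\ref{ass:main} and \ref{R6}, let $\xi^\dag$ be a
$\regg{\edot}$-minimizing solution of \eqref{eq:exact} and let
$\rho\ge\norm{\xi^\dag}$. Suppose that the parameter choice $\al(\delta)>0$
satisfies
\begin{equation}\label{eq:choice}
 \al(\delta)\to0,\qquad
 \frac{\Delta_\rho(\al(\delta))^2}{\al(\delta)}\to0,\qquad
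 \frac{\delta^2}{\al(\delta)}\to0\qquad\text{as }\delta\to0 .
\end{equation}
Let $0<\delta_k\to0$ and $\norm{v_k-v}\le\delta_k$, and let $\xi_k$ minimize
$\So_{\al(\delta_k),v_k}$.
\begin{enumerate}[label=(\alph*)]
\item Some subsequence of $(\xi_k)_k$ converges in $\ell^2(\La)$.
\item All limits of such subsequences are $\regg{\edot}$-minimizing solutions.
\item If $\xi^\dag$ is the only $\regg{\edot}$-minimizing solution, then
 $\xi_k\to\xi^\dag$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\al_k\coloneqq\al(\delta_k)$ and $m\coloneqq\regg{\xi^\dag}$. Comparing
$\xi_k$ with $\xi^\dag$ gives
\begin{equation}\label{eq:compare}
 \frac{\norm{\Ko\Do_{\al_k}(\xi_k)-v_k}^2}{\al_k}+\regg{\xi_k}
 \le\frac{(\delta_k+\norm{\Ko}\Delta_\rho(\al_k))^2}{\al_k}+m
 \;\longrightarrow\; m .
\end{equation}
Hence $\Ko\Do_{\al_k}(\xi_k)\to v$, and by Lemma~\ref{lem:split} we have
$\norm{\xi_k}\le r$ for some $r>0$. Pass to a subsequence with
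$\xi_k\rightharpoonup\hat\xi$. For fixed $a>0$, \ref{R4} and \ref{R6} yield
\[
 \norm{\Ko\Do_a(\hat\xi)-v}
 \le\liminf_k\norm{\Ko\Do_a(\xi_k)-\Ko\Do_{\al_k}(\xi_k)}
 \le\norm{\Ko}\Delta_r(a).
\]
Letting $a\to0$ shows $\Ko\Do(\hat\xi)=v$, and so $m\le\regg{\hat\xi}$. Now
\eqref{eq:key} and \eqref{eq:compare} give
\[
 m\le\regg{\hat\xi}
 \le\regg{\hat\xi}+c\limsup_k\norm{\xi_k-\hat\xi}^2\le m .
\]
Therefore $\hat\xi$ is a $\regg{\edot}$-minimizing solution and the
subsequence converges to it in norm. The argument can be started from any
subsequence of the original sequence, which proves (a), (b) and (c).
\end{proof}

Convergence of the reconstructed signals is shown in \cite[Theorem~2.5 and
Remark~2.6]{OSH} for uniformly Lipschitz decoders. Continuity is enough.

\begin{theorem}[Convergence in signal space]\label{thm:signal}
In the situation of Theorem~\ref{thm:conv}, let each $\Do_\al$ be continuous.
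Along any subsequence with $\xi_k\to\hat\xi$ we have
$\Do_{\al(\delta_k)}(\xi_k)\to\Do(\hat\xi)$.
\end{theorem}

\begin{proof}
By \ref{R6}, $\Do$ is a locally uniform limit of continuous maps, hence
continuous. With $r$ as above, the error is at most
$\Delta_r(\al(\delta_k))+\norm{\Do(\xi_k)-\Do(\hat\xi)}\to0$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:well}--\ref{thm:signal} and their proofs carry over to the
penalty $\sum_\la w_\la\abs{\xi_\la}^q$ with $0<q\le2$, which includes the
range $1\le q\le2$ of \cite[Remark~2.2]{OSH}. Only the constants in
Lemma~\ref{lem:split} change. If this penalty is at most $M$, then
$\abs{\xi_\la}\le T\coloneqq(M/\wmin)^{1/q}$, and so
$c\abs{\xi_\la}^2\le w_\la\abs{\xi_\la}^q$ with $c\coloneqq\wmin T^{q-2}$.
\end{remark}

\subsection{Convergence rates}

For completeness we also derive the linear rate \cite[Theorem~2.9]{OSH}. The
computation is essentially that of \cite[Proposition~8]{GHS} and
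\cite[Proposition~2.8]{OSH}, and we claim no novelty for it. We include the
check that the minimizers enter the region where the following hypothesis of
\cite{OSH} applies.

\begin{assumption}\label{ass:rate}
For a $\regg{\edot}$-minimizing solution $\xi^\dag$ and some constants
$\beta_1,\beta_2,\sigma>0$ and $\tau>\regg{\xi^\dag}$, the inequality
\[
 \beta_1\norm{\xi-\xi^\dag}
 \le\regg{\xi}-\regg{\xi^\dag}+\beta_2\norm{\Ko\Do(\xi)-v}
\]
is valid whenever $\regg{\xi}<\tau$ and $\norm{\Ko\Do(\xi)-v}<\sigma$.
\end{assumption}

In this subsection Assumptions~\ref{ass:main} and~\ref{ass:rate} and \ref{R6}
are in force, and $\rho\ge\norm{\xi^\dag}$ as before. (In \cite{OSH} one letter
denotes both $\tau$ and $\rho$.) For $\al=\al(\delta)$ and
$\norm{v_\delta-v}\le\delta$, let $\xiad$ minimize $\So_{\al,v_\delta}$, and
set
\[
 h\coloneqq\norm{\Ko\Do_\al(\xiad)-\Ko\Do(\xiad)},\qquad
 g\coloneqq\delta+\max\{\norm{\Ko}\Delta_\rho(\al),h\}.
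\]

\begin{proposition}[Error estimate]\label{prop:rate}
If \eqref{eq:choice} holds, then for all sufficiently small $\delta$,
\[
 \norm{\xiad-\xi^\dag}\le\frac{(g+\al\beta_2/2)^2}{\al\beta_1},
 \qquad
 \norm{\Ko\Do_\al(\xiad)-v_\delta}\le g+\al\beta_2 .
\]
\end{proposition}

\begin{proof}
Let $b\coloneqq\norm{\Ko\Do_\al(\xiad)-v_\delta}$. The comparison
\eqref{eq:compare} shows that
\[
 b^2+\al\bigl(\regg{\xiad}-\regg{\xi^\dag}\bigr)\le g^2 ,
\]
that $b\to0$, and that $\regg{\xiad}<\tau$ for small $\delta$. Then
$\norm{\xiad}\le\tau/\wmin$, so $g\to0$ by \ref{R6}, and eventually
$\norm{\Ko\Do(\xiad)-v}\le b+g<\sigma$. Assumption~\ref{ass:rate} now gives
$b^2+\al\beta_1\norm{\xiad-\xi^\dag}\le g^2+\al\beta_2(b+g)$, that is,
\[
 (b-\al\beta_2/2)^2+\al\beta_1\norm{\xiad-\xi^\dag}\le(g+\al\beta_2/2)^2 .
\]
Both estimates can be read off from this.
\end{proof}

\begin{theorem}[Linear convergence rate]\label{thm:rate}
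Suppose that, as $\delta\to0$, the ratio $\al/\delta$ stays between two
positive constants, and that $\Delta_\rho(\al)$ and $h$ are
$\mathcal O(\delta)$.
\begin{enumerate}[label=(\alph*)]
\item The coefficients satisfy $\norm{\xiad-\xi^\dag}=\mathcal O(\delta)$.
\item If the $\Do_\al$ have a common Lipschitz constant $L$, then also
 $\norm{\Do_\al(\xiad)-\Do(\xi^\dag)}=\mathcal O(\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses imply \eqref{eq:choice} and $g=\mathcal O(\delta)$, so
Proposition~\ref{prop:rate} gives (a). The error in (b) is at most
$L\norm{\xiad-\xi^\dag}+\Delta_\rho(\al)$.
\end{proof}

\begin{remark}
In (b) we read the Lipschitz hypothesis of \cite[Theorem~2.9]{OSH} as uniform
in $\al$, as it is in \cite[Theorem~2.5]{OSH}. The hypothesis on $h$ is
redundant if $\rho>\norm{\xi^\dag}$. Indeed, Assumption~\ref{ass:rate} makes
$\xi^\dag$ the only $\regg{\edot}$-minimizing solution, so $\xiad\to\xi^\dag$
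by Theorem~\ref{thm:conv}. For small $\delta$ this gives
$\norm{\xiad}\le\rho$ and hence $h\le\norm{\Ko}\Delta_\rho(\al)$.
\end{remark}

\section{Summary and outlook}\label{sec:summary}

We have proved the convergence theorem of \cite{OSH} under its original
hypotheses from the single splitting \eqref{eq:split}. It takes the place of
the coercivity estimate, the lower semi-continuity argument and the quoted
Radon--Riesz lemma, and it also removes the need to quote existence and
stability. It yields convergence in $\ell^2(\La)$, which is what the theorem
asserts. The stronger convergence in $\regg{\edot}$ provided by
\cite[Lemma~2]{GHS} is not needed and is not reproved here.

Lemma~\ref{lem:split} uses neither convexity nor a triangle inequality for the
penalty. It only needs a sum of continuous functions of single coordinates
which, on each sublevel set, dominate a common quadratic. This condition may
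be convenient to impose when the penalty is learned along with the decoder.

\end{document}
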